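# The Likelihood Functions of Generative Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative Datalog program can toss coins whose biases are stored in the database, but it has no arithmetic, no order and no negation. We ask which functions of the biases can nevertheless be the probability that a program derives its goal. We consider programs with rational constants that draw from the Bernoulli, geometric and Poisson distributions, and that read a fixed number of biases only in order to toss coins. The *width* of such a program is the number of variables that may index a toss.

Suppose first that all other draws have constant parameters. For every $k\ge1$ we characterize the functions with values in $(0,1)$ that are expressible at width $k$. They are the expectations of polynomial-time computable random functions that polynomials of degree $j$ approximate uniformly within $O(e^{-cj^\beta})$, where $\beta=\max\{2/k,\,4/(k+2)\}$. In particular, the width hierarchy is strict, and a polynomial-time computable function with values in $(0,1)$ is expressible at width 2 exactly when it is analytic. From width 2 on, first-order observations that have positive probability for all biases yield no further function with values in $(0,1)$. If a sampled value may instead serve as a Poisson parameter, then the expressible functions with values in $(0,1]$ are exactly the lower semicomputable ones, and width 1 suffices.

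## 1 Introduction

A statistical model assigns to each event a probability that depends on numerical parameters. This dependence is the *likelihood function* of the event. A basic measure of a modeling language is the set of likelihood functions that it can specify. For a probabilistic programming language with arithmetic, the question has little content: a program computes $f(p)$ and tosses a coin with that bias.

*Generative Datalog*, introduced by Bárány, ten Cate, Kimelfeld, Olteanu and Vagena [3], offers no such shortcut. A program can pass a number from the database to a distribution, but it cannot add numbers or compare their sizes. It cannot even test that two values differ. Moreover, a rule samples only once for each instantiation of its head, so a program that wants more coin tosses must first obtain more values to index them.

As an example, suppose that the database holds the single fact $\mathrm{Par}(p)$, and consider the following rules.

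$$
\begin{aligned}
\mathrm{Go}(-1)&\leftarrow\\
\mathrm{Next}(x,\mathsf{Geo}[1/2])&\leftarrow \mathrm{Go}(x)\\
\mathrm{Stop}(y,\mathsf{Flip}[b])&\leftarrow \mathrm{Par}(b),\ \mathrm{Next}(x,y)\\
\mathrm{Go}(y)&\leftarrow \mathrm{Stop}(y,0)\\
\mathrm{Goal}&\leftarrow \mathrm{Stop}(y,1)
\end{aligned}
$$

The program walks from value to value and tosses a coin at each. Once it returns to a value, nothing new is sampled. The probability of $\mathrm{Goal}$ is therefore not 1, but

$$
\sum_{n\ge1}p(1-p)^{n-1}\frac{n!}{(2-1)(2^2-1)\cdots(2^n-1)} .
$$

This is an entire function of $p$, and it is not a polynomial. Which other functions can be obtained?

We answer this question for the three distributions listed in [3], namely $\mathsf{Flip}$, $\mathsf{Geo}$ and $\mathsf{Poisson}$. Our programs have rational constants, and they use the stored biases only for tossing coins. The answer depends on the *width*, which is the number of variables that index such a toss. The program above has width 1. We call a program *flat* if all of its other draws have constant parameters.

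The main result, Theorem 3.3, characterizes the likelihood functions with values in $(0,1)$ of flat programs of each width $k\ge1$. For a polynomial-time computable $f:[0,1]\to(0,1)$ it reads as follows.

| Width | $f$ is expressible by a flat program if and only if |
|---|---|
| $1$ | polynomials of degree $j$ approximate $f$ within $O(e^{-cj^2})$ for some $c>0$ |
| $2$ | $f$ is analytic on $[0,1]$ |
| $k\ge3$ | $f((1+\cos\theta)/2)$ is a Gevrey function of order $(k+2)/4$ |

For instance, take the function that equals $\frac12$ for $p\le\frac12$ and $\frac12+\frac14e^{-1/(p-1/2)}$ for $p>\frac12$. It is the exact likelihood of a flat program of width 6, and of no flat program of width 5.

The exponent has the following origin. Collecting $n$ distinct geometric samples has probability $e^{-\Theta(n^2)}$, and it gives access to $\Theta(n^k)$ tosses. A function computed from $N$ tosses has its component of degree $j$ damped by a factor $e^{-\Omega(j^2/N)}$. Balancing $n^2$ against $j^2/n^k$ gives $j^{4/(k+2)}$. We prove that no flat program does better. We also prove that a negation-free program can use the whole of this budget and attain a prescribed function exactly.

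Two further results complete the picture. For flat programs of width at least 2, conditioning on first-order observations that always have positive probability produces no new function with values in $(0,1)$ (Theorem 6.1). In contrast, passing sampled values to $\mathsf{Poisson}$ produces every lower semicomputable function with values in $(0,1]$, including discontinuous ones (Theorem 7.1).

**Related Work.** Generative Datalog has been extended to continuous distributions by Grohe et al. [7], and to stable negation by Alviano et al. [2]. These papers concern the semantics of the language, and we know of no earlier description of the numbers or functions that it expresses. For neighboring formalisms the possibilities are much narrower. Query probabilities over a tuple-independent database are polynomials in the tuple probabilities [18]. Termination probabilities of recursive Markov chains are algebraic in the transition probabilities [5].

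The closest results concern *Bernoulli factories*, which turn a coin of unknown bias $p$ into a coin of bias $f(p)$. For $f$ with values in $(0,1)$ on a closed subinterval of $(0,1)$, Keane and O'Brien [10] show that a factory exists exactly when $f$ is continuous. Nacu and Peres [14] relate exponential tails of the number of tosses to analyticity. Holtz, Nazarov and Peres [8] relate polynomial tails to Hölder smoothness. In these results the factory is an arbitrary stopping rule. Among finitely described devices, finite automata yield exactly the rational functions over $\mathbb Q$ from $(0,1)$ to $(0,1)$, and pushdown automata yield algebraic functions [13]. Flajolet, Pelletier and Soria [6] construct machines for many particular transcendental functions. We take from this literature the use of series in the Bernstein basis. In our setting no tail bound is assumed. It has to be extracted from the rules of a program, and then matched by a finite set of rules.

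We borrow several other tools. Lemma 2.1 rests on the eigenvalues of the Bernstein–Durrmeyer operator, found by Derriennic [4]. Evaluating one randomly chosen term of a telescoping series is a standard method of unbiased estimation [16]. The connection between Gevrey smoothness and polynomial-time polynomial approximation appears in [9, 12].

**Organization.** Section 2 collects definitions and tools. Section 3 states the characterization, and Sections 4 and 5 prove its two directions. Section 6 treats observations, and Section 7 treats sampled parameters. Sections 8 and 9 discuss open directions and conclude. Three analytic lemmas are proved in the appendix.

## 2 Preliminaries

Throughout, $d\ge1$ is fixed and $\|\cdot\|$ is the supremum norm on $[0,1]^d$. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Generative Datalog.** We use the syntax of the arXiv version of [3]. A program is a finite set of Datalog rules, possibly with empty bodies, in which one argument of the head may be a term $\delta[t]$. Here $t$ is a variable or a constant, and $\delta$ is one of the following.

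- $\mathsf{Flip}[q]$, for $q\in[0,1]$, gives 1 with probability $q$ and 0 otherwise.
- $\mathsf{Geo}[q]$, for $q\in(0,1]$, gives $v\in\mathbb N$ with probability $(1-q)^vq$.
- $\mathsf{Poisson}[\lambda]$, for $\lambda>0$, gives $v\in\mathbb N$ with probability $e^{-\lambda}\lambda^v/v!$. For $\lambda\le0$ we let it give 0.

The *key* of an instantiated head $R(\mathbf a,\delta[q],\mathbf b)$ consists of $R,\mathbf a,\delta,q$ and $\mathbf b$. A *table* assigns a value to each key. In the random table these values are independent, and each is drawn from the distribution named in its key. The *outcome* on an input instance $I$ is the least set of facts that contains $I$ and is closed under the rules, where sampled terms are evaluated by the table.

This agrees with [3, Section 5], apart from the bookkeeping relations kept there. Indeed, a fair chase consults each key at most once. Running it against a random table therefore performs the random walk on the chase tree.

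**Polynomial approximation.** Let $\Pi_j$ be the space of polynomials of degree at most $j$ in each of $d$ variables. For a continuous $f:[0,1]^d\to\mathbb R$, put $\mathrm{err}_j(f)=\min_{h\in\Pi_j}\|f-h\|$. We say that $f$ has *rate* $\beta$ if $\mathrm{err}_j(f)\le Ce^{-cj^\beta}$ for some $C,c>0$ and all $j\ge0$.

Substitute $p_l=(1+\cos\theta_l)/2$ in $f$, and let $\hat f(\xi)$, for $\xi\in\mathbb Z^d$, be the Fourier coefficients in $\theta$. Write $|\xi|=\max_l|\xi_l|$. The substitution turns $\Pi_j$ into the trigonometric polynomials that are even in each variable and have frequencies $|\xi|\le j$. Hence

$$
|\hat f(\xi)|\le \mathrm{err}_{|\xi|-1}(f)\quad(\xi\ne0),\qquad \mathrm{err}_j(f)\le\sum_{|\xi|>j}|\hat f(\xi)| .\tag{1}
$$

So $f$ has rate $\beta$ if and only if $|\hat f(\xi)|\le Ce^{-c|\xi|^\beta}$ for some $C,c>0$. The following interpretations are classical. Rate 2 implies that $f$ extends to an entire function. Rate 1 is equivalent to analyticity on the closed cube. For $s\ge1$, rate $1/s$ is equivalent to being *Gevrey of order $s$* in $\theta$, which means that the derivatives of each order $r$ are bounded by $C^{r+1}(r!)^s$ (see [17]).

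**The Bernstein basis.** For $N\ge1$ and $i\in\{0,\dots,N\}^d$, let

$$
B_{i,N}(p)=\prod_{l=1}^d\binom N{i_l}p_l^{i_l}(1-p_l)^{N-i_l}.
$$

This is the probability that, for every $l$, exactly $i_l$ out of $N$ tosses with bias $p_l$ give 1. Every $h\in\Pi_N$ has a unique expansion $\sum_i b_iB_{i,N}$, and we write $|h|_N=\max_i|b_i|$.

We use the standard inequalities $\|h\|\le|h|_{N+1}\le|h|_N$. We also use the standard fact that, for a fixed polynomial $h$, the coefficients satisfy $\max_i|b_i-h(i/N)|\to0$ as $N\to\infty$.

**Lemma 2.1.** *Let $N\ge1$.*

*(a) If $h\in\Pi_D$ and $N\ge2D$, then $|h|_N\le(N+1)^{d/2}e^{dD(D+1)/N}\|h\|$.*

*(b) If $h\in\Pi_N$ and $0\le j<N$, then $\mathrm{err}_j(h)\le(N+1)^de^{-j^2/(8N)}|h|_N$.*

**Computation over the reals.** We follow [11]. A function $g:[0,1]^d\times\{0,1\}^{\mathbb N}\to\mathbb R$ is *polynomial-time computable* if a machine outputs a rational within $2^{-m}$ of $g(p,u)$ in time polynomial in $m$, uniformly in $p$ and $u$. The machine obtains approximations of $p$ from an oracle, and it reads $u$ from left to right. Such a function is bounded and continuous. The same definition applies when there is no argument $u$.

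A function on the cube is *lower semicomputable* if it is the pointwise supremum of a uniformly computable sequence of continuous functions.

**Datalog over ordered structures.** We need the following form of the theorem that semipositive Datalog captures polynomial time.

**Theorem 2.2** ([15]; see [1, Section 17.4]). *Consider finite structures over a fixed schema with at least two elements, equipped with a successor relation and its first and last elements. Suppose that each other relation is given together with its complement. Then every polynomial-time query on these structures is defined by a negation-free Datalog program.*

## 3 Likelihood Functions

In this section we define the programs under study and state the characterization.

### 3.1 Parametric Programs

The extensional schema consists of the unary relations $\mathrm{Par}_1,\dots,\mathrm{Par}_d$. For $p\in[0,1]^d$, the input instance is $I_p=\{\mathrm{Par}_1(p_1),\dots,\mathrm{Par}_d(p_d)\}$. Any other fixed rational data can be written into the program as rules with empty bodies.

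**Definition 3.1.** A *coin rule of type $l$* has the form

$$
R(\mathbf t,\mathsf{Flip}[b])\leftarrow \mathrm{Par}_l(b),\ \varphi ,
$$

where $\varphi$ is a conjunction of intensional atoms, and the variable $b$ occurs in neither $\mathbf t$ nor $\varphi$. A program is *parametric* if the following hold.

1. All of its constants are rational.
2. The extensional relations occur only in coin rules.
3. A relation that heads a coin rule of type $l$ heads only coin rules of type $l$.
4. Outside the coin rules, every $\mathsf{Flip}$ and $\mathsf{Geo}$ term has a constant parameter.

A parametric program is *flat* if its $\mathsf{Poisson}$ terms also have constant parameters. It has *width $k$* if the tuple $\mathbf t$ of each coin rule contains at most $k$ distinct variables.

Conditions 2 and 3 say that the biases serve only as biases. They exclude, for example, a test of whether $p_1=p_2$. Recursion is unrestricted, and so is the arity of all other draws.

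The *likelihood* of a parametric program is the function that maps $p$ to the probability that the outcome on $I_p$ contains the nullary fact $\mathrm{Goal}$.

### 3.2 The Characterization

**Definition 3.2.** A *$\beta$-estimator* of $f:[0,1]^d\to\mathbb R$ is a polynomial-time computable function $g(p,u)$ with two properties.

1. The functions $g(\cdot,u)$ have rate $\beta$, with constants independent of $u$.
2. $f(p)=\mathbb E\,g(p,u)$ for all $p$, where $u$ consists of independent fair bits.

We denote by $\mathcal F_\beta$ the class of functions that have a $\beta$-estimator.

Since $\mathrm{err}_j$ is a seminorm, every member of $\mathcal F_\beta$ has rate $\beta$. Conversely, a polynomial-time computable function of rate $\beta$ is its own estimator. Put

$$
\beta_k=\max\Big\{\frac2k,\frac4{k+2}\Big\},
$$

so that $\beta_1=2$, and $\beta_k=4/(k+2)$ for $k\ge2$.

**Theorem 3.3.** *Let $k\ge1$.*

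*(a) The likelihood of every flat program of width $k$ belongs to $\mathcal F_{\beta_k}$.*

*(b) Every $f\in\mathcal F_{\beta_k}$ with values in $(0,1)$ is the likelihood of a flat program of width $k$ that uses only $\mathsf{Flip}$ and $\mathsf{Geo}[1/2]$.*

We prove part (a) in Section 4 and part (b) in Section 5.

**Corollary 3.4.** *Let $k\ge1$. A polynomial-time computable $f:[0,1]^d\to(0,1)$ is the likelihood of a flat program of width $k$ if and only if it has rate $\beta_k$. Flat programs of width $k+1$ have strictly more likelihoods than flat programs of width $k$.*

*Proof.* The first claim is immediate from the theorem. For the second, let $T_j$ be the Chebyshev polynomials, and take

$$
f(p)=\tfrac12+\eta\sum_{j\ge1}e^{-j^{\beta_{k+1}}}\,T_j(2p_1-1)
$$

with a small rational $\eta>0$. This function is polynomial-time computable. By (1), it has rate $\beta_{k+1}$ but not the larger rate $\beta_k$. ∎

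**Example 3.5.** Let $a>0$ be rational. Let $f(p)=\frac12$ for $p\le\frac12$, and $f(p)=\frac12+\frac14\exp(-(p-\frac12)^{-a})$ for $p>\frac12$. It is classical that $\exp(-x^{-a})$, extended by zero to $x\le0$, is Gevrey of order $s$ exactly when $s\ge1+1/a$. Near $p=\frac12$ the passage to $\theta$ is an analytic change of coordinates, so it preserves this order. The least width of a flat program with likelihood $f$ is therefore $2+\lceil4/a\rceil$.

**Example 3.6.** If $\phi:[0,1]\to(0,1)$ is polynomial-time computable, then the constant $\int_0^1\phi$ belongs to every $\mathcal F_\beta$. The estimator evaluates $\phi$ at the number with binary digits $u$. Thus $1/\pi$, $1/e$ and all other such integrals are exact probabilities of flat programs. Some of these integrals are not polynomial-time computable, unless every function in $\#\mathrm P$ on unary inputs is [11, Theorem 5.32]. Short of that collapse, the expectation cannot be removed from Definition 3.2.

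## 4 From Programs to Estimators

We prove a stronger form of Theorem 3.3(a), which we will need for observations. By a *sentence* we mean a first-order sentence over the intensional schema, with rational constants, whose quantifiers range over the values in intensional facts.

**Theorem 4.1.** *For every flat program of width $k\ge1$ and every sentence $\psi$, the function $f(p)=\Pr[\text{the outcome on }I_p\text{ satisfies }\psi]$ belongs to $\mathcal F_{\beta_k}$.*

We fix the program and $\psi$ for the rest of the section.

### 4.1 The Values in an Outcome

Let $K$ consist of $0$, $1$ and the constants of the program, and put $W_t=K\cup\{0,\dots,t\}$. Call a key *auxiliary* if it comes from a rule that is not a coin rule. A key is *over* a set $W$ if its arguments lie in $W$.

The auxiliary keys name finitely many distributions $\nu$. There are $C_0\ge1$ and $\rho<1$ such that each of them satisfies $\nu(v)\le C_0\rho^v$ for all $v\in\mathbb N$. Moreover, $\nu(v)$ can be computed within $2^{-m}$ in time polynomial in $v$ and $m$. The number of auxiliary keys over $W_t$ is at most $M_t$, where $M_t\ge2$ is an integer polynomial in $t$.

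Given a table, let $V$ be the least superset of $K$ that contains the value of every auxiliary key over $V$. By induction on derivations, all values in intensional facts lie in $V$. Note that $V$ depends neither on $p$ nor on the coin tosses. Put

$$
\tau=\sum_{v\in V\setminus K}v .
$$

**Lemma 4.2.** *Almost surely, $\tau$ is finite. If $\tau=t$, then $V\subseteq W_t$ and $|V\setminus K|\le\sqrt{2t}$. In that case the coin rules of each type have at most $N_t=A\lceil\sqrt{t+1}\,\rceil^k$ keys over $V$, where the integer $A\ge1$ depends only on the program.*

*Proof.* With probability at least $1-CM_t\rho^t$, every auxiliary key over $W_t$ has a value of at most $t$, and then $V\subseteq W_t$. This probability tends to 1, which proves the first claim.

If $\tau=t$, then $V\setminus K$ consists of distinct positive integers with sum $t$. This gives the next two claims. Finally, each coin rule has at most $|V|^k$ keys over $V$. ∎

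### 4.2 Estimating One Slice

By Lemma 4.2, $f=\sum_{t\ge0}f_t$, where $f_t(p)$ is the probability that $\tau=t$ and the outcome satisfies $\psi$. We need an estimator of $f_t$ that is small for *every* choice of its random bits. We obtain one by sampling from a distribution under which large values are not rare.

**Lemma 4.3.** *For each $t$ there is a random polynomial $g_t\in\Pi_{N_t}$, determined by polynomially many fair bits, such that $\mathbb E\,g_t=f_t$ and always $|g_t|_{N_t}\le Ce^{-ct}$. Given $t$ and the bits, the Bernstein coefficients of $g_t$ can be computed within $2^{-m}$ in time polynomial in $t$ and $m$.*

*Proof.* Write $M=M_t$ and $N=N_t$.

*Truncation.* Restrict the table to the auxiliary keys over $W_t$, and replace every value outside $W_t$ by the symbol $\infty$. Call the result $z$. Its entries $z_e$ are independent, with distributions $\nu_e$ on the alphabet $(W_t\cap\mathbb N)\cup\{\infty\}$. Let $S$ be the size of this alphabet.

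We can decide from $z$ whether $\tau=t$ by computing the closure of $K$. If the computation meets $\infty$, then $\tau>t$. Otherwise it finds $V$ and the values of all auxiliary keys over $V$.

*Change of distribution.* Let $Z$ be the power of two with $4MS\le Z<8MS$. For each key $e$ and letter $x$, use an approximation of $\nu_e(x)$ to find an integer $a_{e,x}$ with

$$
(1-1/M)Z\nu_e(x)<a_{e,x}\le(1-1/M)Z\nu_e(x)+3 .
$$

Then $\sum_xa_{e,x}\le Z-Z/M+3S\le Z$. Increase $a_{e,\infty}$ until the sum is $Z$, and put $\gamma_e(x)=a_{e,x}/Z$. The distribution $\gamma_e$ can be sampled with $\log_2Z$ fair bits, and

$$
\gamma_e(x)\ge\max\{(1-1/M)\nu_e(x),\,1/Z\}.
$$

Draw the entries $z_e$ independently from the distributions $\gamma_e$, and let $\Lambda=\prod_e\nu_e(z_e)/\gamma_e(z_e)$.

Suppose that $z$ has $\tau=t$. For each $v\in V\setminus K$, choose a key with value $v$. These keys are distinct, and the key for $v$ contributes a factor of at most $C_0Z\rho^v$ to $\Lambda$. The other keys together contribute at most $(1-1/M)^{-M}\le4$. Since $Z$ is polynomial in $t$, we obtain

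$$
\Lambda\le4(C_0Z)^{\sqrt{2t}}\rho^t\le Ce^{-ct}.\tag{2}
$$

*The coins.* Still assuming $\tau=t$, list the keys over $V$ of the coin rules of each type. Pad each list with dummy keys to length $N$. Let $\pi$ be a tuple of $d$ permutations, one for each list. For $i\in\{0,\dots,N\}^d$, give the value 1 to the first $i_l$ keys of type $l$ in the order $\pi_l$, and 0 to the others. Together with $z$, this determines the intensional part of the outcome. Let $\chi_i\in\{0,1\}$ indicate whether it satisfies $\psi$. We can compute $\chi_i$ in polynomial time, by evaluating a fixed Datalog program and a fixed sentence over $V$.

If $\pi$ is uniform and $i$ is chosen independently with probability $B_{i,N}(p)$, then the keys receive independent tosses with the correct biases. Consider the polynomial $\Lambda\sum_i\chi_iB_{i,N}$, taken to be zero when $\tau\ne t$. Its expectation over $z$ and a uniform $\pi$ is therefore $f_t$.

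It remains to draw $\pi$ from a bounded number of bits. Let $Z'$ be the least power of two with $Z'\ge(N!)^d$, and draw a uniform integer in $[0,Z')$. If it is below $(N!)^d$, decode it as $\pi$, and let $g_t$ be the above polynomial multiplied by $Z'/(N!)^d<2$. Otherwise let $g_t=0$. The expectation is unchanged, and (2) bounds the coefficients. ∎

### 4.3 Proof of Theorem 4.1

Let $g=\sum_tg_t$, where the terms use consecutive blocks of $u$. By Lemma 4.3, the series converges uniformly and $\mathbb E\,g=f$. The first $O(m)$ terms determine $g$ within $2^{-m}$, so $g$ is polynomial-time computable. By Lemma 2.1(b), for every $u$,

$$
\mathrm{err}_j(g(\cdot,u))\le C\sum_{t:\,N_t>j}(N_t+1)^d\exp\Big(-ct-\frac{j^2}{8N_t}\Big).\tag{3}
$$

We claim that every $t$ in this sum satisfies

$$
(t+1)+j^2/N_t\ge c'j^{\beta_k}
$$

for a constant $c'>0$. Recall that $N_t\le C(t+1)^{k/2}$. If $k=1$, then $N_t>j$ already gives $t+1\ge c'j^2$. If $k\ge2$, then either $t+1\ge j^{4/(k+2)}$, or

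$$
j^2/N_t\ge c'j^{\,2-2k/(k+2)}=c'j^{4/(k+2)}.
$$

This proves the claim.

In (3), apply the claim to half of the term $ct$ together with the term $j^2/(8N_t)$. The other half makes the sum over $t$ converge. Hence $g(\cdot,u)$ has rate $\beta_k$ uniformly in $u$. ∎

## 5 From Estimators to Programs

The program for Theorem 3.3(b) usually tosses a coin whose bias is a fixed polynomial close to $f$. With a small probability it instead uses a list of random length $n$ to evaluate the $n$th term of a correcting series.

### 5.1 A Random List

Figure 1 shows the rules that build the list. They need no inequality test. A walk that has repeated a value can never reach a new one, so reaching a stopping value certifies that all earlier values were distinct.

$$
\boxed{\begin{aligned}
\mathrm{Go}(-1)&\leftarrow & \mathrm{Node}(-1)&\leftarrow\\
\mathrm{Next}(x,\mathsf{Geo}[1/2])&\leftarrow\mathrm{Go}(x) & \mathrm{Node}(y)&\leftarrow\mathrm{Next}(x,y)\\
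\mathrm{Stop}(y,\mathsf{Flip}[1/2])&\leftarrow\mathrm{Next}(x,y) & \mathrm{Less}(x,y)&\leftarrow\mathrm{Next}(x,y)\\
\mathrm{Go}(y)&\leftarrow\mathrm{Stop}(y,0) & \mathrm{Less}(x,z)&\leftarrow\mathrm{Less}(x,y),\mathrm{Next}(y,z)\\
\mathrm{Last}(y)&\leftarrow\mathrm{Stop}(y,1) & \mathrm{Fail}&\leftarrow\mathrm{Less}(x,x)
\end{aligned}}
$$

*Figure 1: Rules that build a random list.*

**Lemma 5.1.** *Almost surely, exactly one of the following holds for the rules of Figure 1.*

1. *$\mathrm{Fail}$ is derived and $\mathrm{Last}$ is empty.*
2. *$\mathrm{Fail}$ is not derived, and for some $n\ge1$ the relation $\mathrm{Next}$ is a successor relation on the $n+1$ elements of $\mathrm{Node}$. Its first element is $-1$, and $\mathrm{Last}$ holds exactly of its last element.*

*The second case occurs with a given $n$ with probability*

$$
w_n=\frac{2^{-n}\,n!}{\prod_{j=1}^n(2^j-1)}\ \ge\ 2^{-2n^2}.
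$$

*Proof.* The rules follow a walk $-1,v_1,v_2,\dots$ in which every $v_i$ is a natural number. The walk ends at a new value with stop bit 1, or at a value visited before, whose stop bit is 0. These are cases 2 and 1, respectively. As long as the values are distinct, every key consulted is fresh. Hence the walk ends almost surely, and $w_n$ is $2^{-n}$ times the probability that $n$ independent draws from $\mathsf{Geo}[1/2]$ are distinct. That probability is

$$
n!\sum_{1\le x_1<\dots<x_n}2^{-(x_1+\dots+x_n)}=n!\prod_{j=1}^n\frac1{2^j-1},
$$

as one sees by summing over the gaps between consecutive $x_i$. Finally, $w_n\ge2^{-n-n(n+1)/2}\ge2^{-2n^2}$. ∎

### 5.2 One Correction for Each Length

The next lemma is proved in the appendix by Chebyshev interpolation.

**Lemma 5.2.** *Let $\beta>0$ be rational and let $g$ be a $\beta$-estimator. Given $m\ge1$ and $u$, one can compute in time polynomial in $m$ a rational polynomial $P_m$ with $\|P_m-g(\cdot,u)\|\le2^{-m}$. Its degree in each variable is at most $Cm^{1/\beta}$.*

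We now fit the differences of these polynomials to the probabilities $w_n$.

**Lemma 5.3.** *Let $f\in\mathcal F_{\beta_k}$, and let $\varepsilon\in(0,1)$ be rational. There are a rational polynomial $q$ with $\|q-f\|\le\varepsilon$, an integer $A$, and an algorithm $\mathcal M$ with the following properties. On input $n\ge1$, the algorithm runs in time polynomial in $n$, using fair bits and $An^k$ tosses of each bias $p_l$. Its acceptance probability $\alpha_n(p)$ satisfies*

$$
f=q+\varepsilon\sum_{n\ge1}w_n\big(\alpha_n-\tfrac12\big).\tag{4}
$$

*Proof.* Write $\beta=\beta_k$, and let $g$ be a $\beta$-estimator of $f$. Let $L$ be a large integer, to be fixed below. Put $Q_n=P_{L(n+1)^2}$ for $n\ge0$, and $H_n=Q_n-Q_{n-1}$ for $n\ge1$. These polynomials depend on $u$, and all bounds below hold for every $u$.

*The size of the differences.* We have $\|H_n\|\le2^{1-Ln^2}$. Also, $H_n\in\Pi_{D_n}$ with $D_n\le C_1(Ln^2)^{1/\beta}$, where $C_1\ge1$ is independent of $L$. Let

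$$
A=\lceil2dC_1^2L^{2/\beta}\rceil,\qquad N_n=An^k .
$$

Since $\beta\ge2/k$, we have $N_n\ge2D_n$. Since $\beta\ge4/(k+2)$, we have

$$
dD_n(D_n+1)/N_n\le n^{4/\beta-k}\le n^2 .
$$

Lemma 2.1(a) now gives $|H_n|_{N_n}\le(An^k+1)^{d/2}e^{n^2}2^{1-Ln^2}$. As $A$ grows only polynomially with $L$, we can fix $L$ so large that $2^{-L}\le\varepsilon$ and, for all $n\ge1$,

$$
|H_n|_{N_n}\le\varepsilon\,2^{-2n^2-2}\le\varepsilon w_n/4 .\tag{5}
$$

*Rounding.* A bounded number of fair bits yields only dyadic probabilities. We therefore round, and carry each rounding error to the next length. Put $R_0=0$ and $r_n=2(n+1)^2+2$. For $n\ge1$, let

$$
X_n=\frac{H_n+R_{n-1}}{\varepsilon w_n}.
$$

Obtain $Y_n$ from $X_n$ by rounding each Bernstein coefficient at degree $N_n$ toward zero to a multiple of $2^{-r_n}$. Let $R_n=\varepsilon w_n(X_n-Y_n)$. Then

$$
|R_n|_{N_{n+1}}\le|R_n|_{N_n}\le\varepsilon2^{-r_n}\le\varepsilon w_{n+1}/4 .
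$$

Together with (5), this gives $|Y_n|_{N_n}\le|X_n|_{N_n}\le\frac12$. The definitions telescope to

$$
R_n=Q_n-Q_0-\varepsilon\sum_{j=1}^nw_jY_j .
$$

This identity shows that all the numbers involved have polynomial length, so $Y_n$ is computable from $u$ in time polynomial in $n$. Letting $n\to\infty$, it also shows that

$$
g(\cdot,u)=Q_0+\varepsilon\sum_{n\ge1}w_nY_n .\tag{6}
$$

*The algorithm.* On input $n$, the algorithm $\mathcal M$ draws the required prefix of $u$ and computes the Bernstein coefficients $y_i$ of $Y_n$. It makes $N_n$ tosses of each bias, and lets $i$ be the vector of the numbers of ones. Using $r_n$ further fair bits, it accepts with probability $\frac12+y_i$. Thus $\alpha_n=\frac12+\mathbb E\,Y_n$.

Let $q=\mathbb E\,Q_0$. This is a rational polynomial, because $Q_0$ depends on finitely many bits, and $\|q-f\|\le2^{-L}\le\varepsilon$. Taking expectations in (6) gives (4). ∎

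### 5.3 Proof of Theorem 3.3(b)

Since $f$ is continuous, there is a rational $\varepsilon>0$ with $2\varepsilon\le f\le1-2\varepsilon$. Take $q$, $A$ and $\mathcal M$ from Lemma 5.3. We add three groups of rules to Figure 1.

*The polynomial part.* The rational polynomial $q_0=(q-\varepsilon/2)/(1-\varepsilon)$ has values in $(0,1)$. For a sufficiently large $N$, its Bernstein coefficients $b_i$ lie in $[0,1]$. Use $dN$ coin rules of width 0, with distinct head relations, to make $N$ tosses of each bias. For each possible result of these tosses, add a rule whose body lists that result. Its head is $\mathrm{Base}(\mathsf{Flip}[b_i])$, where $i$ counts the ones. Exactly one such rule applies, so $\mathrm{Base}(1)$ has probability $q_0(p)$.

*The simulation.* For $l\le d$ and $s\le A$, add the coin rule

$$
\mathrm{Coin}_{l,s}(x_1,\dots,x_k,\mathsf{Flip}[b])\leftarrow\mathrm{Par}_l(b),\ \mathrm{Node}(x_1),\dots,\mathrm{Node}(x_k).
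$$

Choose $r$ such that $\mathcal M$ uses at most $(n+1)^r$ fair bits on every input $n\ge1$, and add

$$
\mathrm{Fair}(x_1,\dots,x_r,\mathsf{Flip}[1/2])\leftarrow\mathrm{Node}(x_1),\dots,\mathrm{Node}(x_r).
$$

In case 2 of Lemma 5.1, these rules provide enough independent bits to run $\mathcal M$ on input $n$. The tuples with bit 1 form a relation on $\mathrm{Node}$, and the tuples with bit 0 form its complement. Whether $\mathcal M$ accepts when it reads the bits in lexicographic order is a polynomial-time property of this ordered structure. Theorem 2.2 supplies Datalog rules that, in case 2, derive $\mathrm{Accept}$ exactly when this property holds. Conditioned on the list, this has probability $\alpha_n(p)$.

*The mixture.* Finally, add the rules

$$
\begin{aligned}
\mathrm{Mode}(\mathsf{Flip}[\varepsilon])&\leftarrow &\qquad \mathrm{Goal}&\leftarrow\mathrm{Mode}(0),\ \mathrm{Base}(1)\\
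\mathrm{Half}(\mathsf{Flip}[1/2])&\leftarrow & \mathrm{Goal}&\leftarrow\mathrm{Mode}(1),\ \mathrm{Fail},\ \mathrm{Half}(1)\\
&& \mathrm{Goal}&\leftarrow\mathrm{Mode}(1),\ \mathrm{Last}(z),\ \mathrm{Accept}.
\end{aligned}
$$

The program is flat and has width $k$. By Lemma 5.1 and (4), its likelihood is

$$
(1-\varepsilon)q_0+\varepsilon\Big(\tfrac12\big(1-\textstyle\sum_nw_n\big)+\sum_nw_n\alpha_n\Big)=q+\varepsilon\sum_nw_n\big(\alpha_n-\tfrac12\big)=f .\qquad∎
$$

## 6 Observations

The full language of [3], called PPDL, conditions a generative program on constraints. Let $\Phi$ be a sentence that has positive probability on $I_p$ for every $p\in[0,1]^d$. In the terminology of [3], all these inputs are legal. The *posterior* is the function $p\mapsto\Pr[\mathrm{Goal}\mid\Phi]$.

**Theorem 6.1.** *Let $k\ge2$. For a flat program of width $k$ and a sentence $\Phi$ as above, the posterior belongs to $\mathcal F_{\beta_k}$. If its values lie in $(0,1)$, then it is the likelihood of a flat program of width $k$ without constraints. Both statements fail for $k=1$.*

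The proof uses the following closure property, which is established in the appendix.

**Lemma 6.2.** *Let $\beta\in(0,1]$ be rational. If $f,h\in\mathcal F_\beta$ and $h>0$ on the cube, then $f/h\in\mathcal F_\beta$.*

*Proof of Theorem 6.1.* By Theorem 4.1, both $\Pr[\mathrm{Goal}\wedge\Phi]$ and $\Pr[\Phi]$ belong to $\mathcal F_{\beta_k}$. For $k\ge2$ we have $\beta_k\le1$, so Lemma 6.2 and Theorem 3.3(b) give the two statements.

For $k=1$, let $\mathrm X$ and $\mathrm Y$ each hold one fair bit, and let $\mathrm{Coin}$ hold one toss of bias $p_1$. Take the rule $\mathrm{Goal}\leftarrow\mathrm X(0),\mathrm Y(0)$ and the constraint $\mathrm X(1)\rightarrow(\mathrm Y(0)\wedge\mathrm{Coin}(1))$. The posterior is $1/(2+p_1)$. This function does not extend to an entire function, so it does not have rate 2. ∎

## 7 Sampled Parameters

We now drop flatness, so that a $\mathsf{Poisson}$ term may take a variable as its parameter. Infinite outcomes can then have positive probability, and all smoothness is lost.

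**Theorem 7.1.** *The likelihood of every parametric program is lower semicomputable. Conversely, every lower semicomputable $f:[0,1]^d\to(0,1]$ is the likelihood of a parametric program of width 1 that uses only $\mathsf{Flip}$ and $\mathsf{Poisson}$.*

For example, one program has likelihood $\frac12$ for $p_1\le\frac12$ and $\frac34$ for $p_1>\frac12$. Another has a constant likelihood that is not a computable number.

### 7.1 An Infinite List

To keep extending a list, a program must recognize that a sample is new. We attach random bit strings, called *tags*, to values. Equal values share their keys and hence their tags, so different tags certify different values.

**Lemma 7.2.** *For every $\varepsilon>0$ there is a set of rules, using only $\mathsf{Flip}[1/2]$ and $\mathsf{Poisson}$, that always does one of two things. It either builds an infinite list $v_1,v_2,\dots$ of distinct values, or builds a finite such list and derives $\mathrm{Stuck}$. The probability $\sigma$ of $\mathrm{Stuck}$ is a computable number below $\varepsilon$.*

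*Proof.* The list starts as $1,\dots,n_0$, where $n_0\ge2$ is fixed below. We include the facts $\mathrm{Next}(i,i+1)$ for $1\le i<n_0$, and $\mathrm{In}(n_0,i)$ for $1\le i\le n_0$. Stage $n\ge n_0$ is named by its last element $\ell=v_n$, and $\mathrm{In}(\ell,x)$ will mean that $x\in\{v_1,\dots,v_n\}$. The rules are as follows.

$$
\begin{aligned}
\mathrm{Cand}(\ell,x,y,\mathsf{Poisson}[x])&\leftarrow\mathrm{In}(\ell,x),\ \mathrm{In}(\ell,y)\\
\mathrm{Tag}(\ell,x,z,\mathsf{Flip}[1/2])&\leftarrow\mathrm{In}(\ell,x),\ \mathrm{In}(\ell,z)\\
\mathrm{Tag}(\ell,v,z,\mathsf{Flip}[1/2])&\leftarrow\mathrm{Cand}(\ell,x,y,v),\ \mathrm{In}(\ell,z)\\
\mathrm{CandTag}(\ell,x,y,z,b)&\leftarrow\mathrm{Cand}(\ell,x,y,v),\ \mathrm{Tag}(\ell,v,z,b)\\
\mathrm{Next}(\ell,v)&\leftarrow\mathrm{Pick}(\ell,x,y),\ \mathrm{Cand}(\ell,x,y,v)\\
\mathrm{In}(v,x)&\leftarrow\mathrm{Next}(\ell,v),\ \mathrm{In}(\ell,x)\\
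\mathrm{In}(v,v)&\leftarrow\mathrm{Next}(\ell,v),\ \mathrm{In}(\ell,\ell)
\end{aligned}
$$

At stage $n$, each pair $(x,y)$ of list elements draws a candidate. Every list element and every candidate has a tag of $n$ bits. Call a pair *certified* if the tag of its candidate differs from the tags of all list elements. We want $\mathrm{Pick}(\ell,x,y)$ to hold for the lexicographically first certified pair, and $\mathrm{Stuck}$ to hold if there is none.

Both are polynomial-time queries on the ordered structure with domain $\{v_1,\dots,v_n\}$, whose relations and their complements are given by $\mathrm{Tag}$ and $\mathrm{CandTag}$. We define them by Theorem 2.2, restricting all variables to $\mathrm{In}(\ell,\cdot)$ and giving every intermediate relation the extra argument $\ell$. A certified candidate is not in the list. By induction, the stages therefore have distinct names, use disjoint keys, and behave as described.

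Condition on the stages before $n$, and let $v^*$ be the largest list element. There is a rational $c_0>0$ such that $\mathsf{Poisson}[\lambda]$ exceeds $\lambda$ with probability at least $c_0$ for every integer $\lambda\ge1$. Indeed, this probability is positive and tends to $\frac12$. Stage $n$ draws $n$ candidates from $\mathsf{Poisson}[v^*]$. Except with probability at most $(1-c_0)^n$, one of them exceeds $v^*$. The tag of the first such candidate is independent of the tags of the list. Hence stage $n$ gets stuck with probability at most

$$
(1-c_0)^n+n2^{-n}.
$$

Choose $n_0$ such that the sum of these bounds over $n\ge n_0$ is below $\varepsilon$.

The probability of getting stuck by stage $n$ is computable uniformly in $n$, since enumerating the finite histories approximates both it and its complement from below. The displayed bounds control the remaining stages. Thus $\sigma$ is computable. ∎

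### 7.2 Proof of Theorem 7.1

For the first statement, define $W_t$ as in Section 4.1. The probability that $\mathrm{Goal}$ has a derivation whose intensional facts use only values in $W_t$ depends on finitely many keys. It is a polynomial in $p$ whose coefficients are computable uniformly in $t$. The likelihood is the supremum of these polynomials.

For the converse, note that $f$ is lower semicontinuous, so it has a positive minimum. Apply Lemma 7.2 with $\varepsilon$ below this minimum. The function $\alpha=(f-\sigma)/(1-\sigma)$ is lower semicomputable and has values in $(0,1]$. We construct a machine that accepts with probability $\alpha(p)$, and then run it on the list.

*Approximation from below.* Let $\phi_1\le\phi_2\le\cdots$ be uniformly computable continuous functions with supremum $\alpha$. Compute a rational polynomial $Q_n$ within $2^{-n-2}$ of $\phi_n-2^{-n}$. Then $Q_n<Q_{n+1}<\alpha$ and $Q_n\to\alpha$ pointwise. By compactness, $Q_n$ is positive on the cube for all large $n$. After discarding finitely many terms and setting $Q_0=0$, we have $0=Q_0<Q_1<Q_2<\dots<1$.

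*The machine.* The machine works in phases, each of which is a rejection loop as in [13]. In phase $n\ge1$ it searches for a degree $N$ at which $Q_n-Q_{n-1}$ and $1-Q_n$ have positive Bernstein coefficients, say $b_i$ and $b'_i$. Let $Z=\max_i(b_i+b'_i)$. The machine makes $N$ tosses of each bias and counts the ones, obtaining $i$. It accepts with probability $b_i/Z$, moves to the next phase with probability $b'_i/Z$, and otherwise tosses again. These rational probabilities are realized with fair bits by rejection.

Each phase ends almost surely, and phase $n$ passes to the next with probability $(1-Q_n)/(1-Q_{n-1})$. The machine thus accepts within $n$ phases with probability $Q_n(p)$, and it accepts with probability $\alpha(p)$ overall.

*The program.* Attach to each list element one fair bit and one toss of each bias. The coin rules have width 1, and all these bits are independent of the list. At stage $n$, use Theorem 2.2 as above to test whether the machine accepts within $n$ steps, when its $j$th request for a bit is answered by the bit of the requested kind at $v_j$. Derive $\mathrm{Goal}$ if some test succeeds or if $\mathrm{Stuck}$ holds. The likelihood is $\sigma+(1-\sigma)\alpha=f$. ∎

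## 8 Extensions and Future Work

### 8.1 The Values Zero and One

Theorem 3.3(a) applies to every flat likelihood, whereas part (b) assumes values in $(0,1)$. Some assumption is necessary. If $\mathrm{Goal}$ has positive probability for some $p$, then a single finite derivation has positive probability throughout the open cube. Thus the polynomial $(p_1-\frac12)^2$ is not a likelihood. We have not determined which zeros can occur on the boundary of the cube.

### 8.2 Hierarchical Programs

Between flat programs and those of Section 7 lie programs in which sampled values serve as parameters, but not recursively. Their rates of approximation remain to be found.

### 8.3 Growing Databases

We have fixed the data and varied only the biases. A characterization that is uniform over databases would also have to account for the monotonicity of Datalog and for the absence of an order on the input.

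## 9 Concluding Remarks

Generative Datalog cannot compute with a stored bias, yet recursion through a geometric distribution lets it transform that bias exactly into any polynomial-time computable analytic function with values in $(0,1)$. For flat programs, the number of variables that index a coin toss determines how smooth a likelihood must be. Allowing sampled Poisson parameters removes that limit, and among positive functions only lower semicomputability remains.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 2.1

First let $d=1$. Give $\mathbb R^{N+1}$ the inner product $\frac1{N+1}\sum_ia_ib_i$, and give $\Pi_N$ the inner product of $L^2[0,1]$. Let $B$ be the bijection $b\mapsto\sum_ib_iB_{i,N}$. Its adjoint is given by $(B^*h)_i=(N+1)\int_0^1B_{i,N}\,h$, and the beta integral yields

$$
(B^*p^j)_i=\frac{(i+1)\cdots(i+j)}{(N+2)\cdots(N+j+1)} .
$$

The map $B$ sends the sequence $i(i-1)\cdots(i-r+1)$ to $N(N-1)\cdots(N-r+1)\,p^r$. Hence $BB^*p^j$ equals $\lambda_jp^j$ plus terms of lower degree, where

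$$
\lambda_j=\prod_{r=0}^{j-1}\frac{N-r}{N+2+r}.
$$

The operator $BB^*$ is self-adjoint and preserves each $\Pi_j$. The orthonormal Legendre polynomials on $[0,1]$ are therefore its eigenvectors, with eigenvalues $1=\lambda_0>\dots>\lambda_N>0$.

Now take tensor products. If $h\in\Pi_N$ has Bernstein coefficients $b_i$ and Legendre coefficients $a_\mu$, then the identity $\langle b,b\rangle=\langle(BB^*)^{-1}h,h\rangle$ reads

$$
\frac1{(N+1)^d}\sum_ib_i^2=\sum_\mu\frac{a_\mu^2}{\lambda_{\mu_1}\cdots\lambda_{\mu_d}} .\tag{7}
$$

For (a), let $r<D\le N/2$. Then

$$
\frac{N+2+r}{N-r}=1+\frac{2r+2}{N-r}\le e^{(4r+4)/N},
$$

so $1/\lambda_j\le e^{2D(D+1)/N}$ for $j\le D$. Insert this in (7) and use $\sum_\mu a_\mu^2\le\|h\|^2$.

For (b), let $r<N$. Then

$$
\frac{N-r}{N+2+r}=1-\frac{2r+2}{N+2+r}\le e^{-(r+1)/(N+1)},
$$

so $\lambda_j\le e^{-j^2/(4N)}$. Let $h'$ be the part of the Legendre expansion of $h$ in which some index $\mu_l$ exceeds $j$. By (7), its $L^2$ norm is at most $\lambda_j^{1/2}|h|_N$. The orthonormal Legendre polynomial of degree $r$ is bounded by $\sqrt{2r+1}$, and $\sum_{r\le N}(2r+1)=(N+1)^2$. The Cauchy–Schwarz inequality thus gives $\|h'\|\le(N+1)^d\lambda_j^{1/2}|h|_N$. Since $h-h'\in\Pi_j$, the claim follows. ∎

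### A.2 Proof of Lemma 5.2

Interpolate $g(\cdot,u)$ on the product grid with $D+1$ Chebyshev nodes in each variable. In one variable, the Chebyshev coefficients of the interpolant of a function $\phi$ are discrete cosine sums of its values at the nodes. The constant coefficient is bounded by $\|\phi\|$, and the others by $2\|\phi\|$. The interpolation operator in $d$ variables therefore has norm at most $(2D+1)^d$.

The operator fixes $\Pi_D$, so its error is at most

$$
\big(1+(2D+1)^d\big)\,\mathrm{err}_D(g(\cdot,u)).
$$

For $D=\lceil Cm^{1/\beta}\rceil$ with a sufficiently large integer $C$, this is at most $2^{-m-1}$ for every $u$.

There are $(D+1)^d$ coefficients, and each is an explicit sum of $(D+1)^d$ terms. In polynomial time we can compute a dyadic approximation of each coefficient within $2^{-m-1}(D+1)^{-d}$. The resulting polynomial is $P_m$. ∎

### A.3 Proof of Lemma 6.2

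For $\kappa\ge0$, define

$$
\|\phi\|_\kappa=\sum_\xi|\hat\phi(\xi)|\,e^{\kappa|\xi|^\beta}.
$$

This norm dominates the supremum norm. It is submultiplicative, because $|\xi+\xi'|^\beta\le|\xi|^\beta+|\xi'|^\beta$ for $\beta\le1$. By (1), a uniformly bounded family of functions has rate $\beta$ with common constants if and only if it is bounded in $\|\cdot\|_\kappa$ for some $\kappa>0$.

Let $g$ and $g'$ be $\beta$-estimators of $f$ and $h$, respectively.

*An estimator close to $h$.* Apply Lemma 5.2 to $g'$, and put $e_m=g'(\cdot,u)-P_m$. Every Fourier coefficient of $e_m$ is at most $2^{-m}$ in absolute value. If $|\xi|$ exceeds the degree of $P_m$, then $\hat e_m(\xi)$ is a coefficient of $g'(\cdot,u)$. Otherwise $|\xi|^\beta\le Cm$. In both cases,

$$
|\hat e_m(\xi)|\le\min\{2^{-m},\,Ce^{-c|\xi|^\beta}\},
$$

with constants independent of $m$ and $u$. Hence $\sup_u\|e_m\|_\kappa\to0$ as $m\to\infty$, for every sufficiently small $\kappa$.

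For fixed $m$, the expectation $\mathbb E\,P_m$ is a rational polynomial. The function

$$
g'_m=\mathbb E\,P_m+e_m=h+(e_m-\mathbb E\,e_m)
$$

is therefore polynomial-time computable, and its expectation is $h$.

*An approximate inverse.* As a function of $\theta$, $h$ is smooth and positive, so $1/h$ has an absolutely convergent Fourier series. By truncating and rounding this series, we obtain a rational polynomial $T$ with $\|1-Th\|_0\le\frac18$. By dominated convergence, $\|1-Th\|_\kappa\le\frac14$ for all sufficiently small $\kappa>0$.

Fix such a $\kappa$, small enough also for the previous step and for $\sup_u\|g(\cdot,u)\|_\kappa$ to be finite. Then fix $m$ so large that $x=1-Tg'_m$ satisfies $\|x(\cdot,u)\|_\kappa\le\frac12$ for every $u$.

*The geometric series.* Split $u$ into independent sequences $u^0,u^1,\dots$ by the Cantor pairing function, and put

$$
G(p,u)=g(p,u^0)\,T(p)\sum_{j\ge0}\ \prod_{i=1}^jx(p,u^i).
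$$

The $j$th product has $\kappa$-norm at most $2^{-j}$. Thus $G(\cdot,u)$ is bounded in $\|\cdot\|_\kappa$, and so it has rate $\beta$ uniformly in $u$. For precision $2^{-r}$ it suffices to evaluate $r+O(1)$ terms, so $G$ is polynomial-time computable. Finally, independence gives

$$
\mathbb E\,G=fT\sum_{j\ge0}(1-Th)^j=f/h .\qquad∎
$$
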